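# ONE COUNT, USED TWICE: A SHORT PROOF OF THE REGRET BOUNDS FOR CONSERVATIVE OPTIMISM WITH PESSIMISTIC BASELINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conservative Optimism with Pessimistic Baseline (COPB) is an offline-to-online bandit algorithm that plays an optimistic arm when a budget allows it and a baseline arm otherwise. Its main result consists of a baseline guarantee, a gap-dependent regret bound and a gap-independent regret bound. This paper gives a short, self-contained proof of all three, for the unchanged algorithm and with explicit constants. The key observation is that the textbook bound on the number of optimistic pulls of an arm survives when the arm's gap is replaced by the distance from the optimal mean to the arm's lower confidence bound. One counting lemma then controls both the cost of exploration and the cost of protecting the baseline, with no quadratic to maximize and no confidence radii to sum. The resulting bound is sharper than the original. I also show that the original gap-dependent statement needs a unique optimal arm, and I prove a corrected version for ties.

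## 1 INTRODUCTION

A bandit learner with historical data can commit to the arm with the best lower confidence bound (LCB), or it can explore using upper confidence bounds (UCB). Commitment suits short horizons and exploration suits long ones. COPB (Anonymous, 2026) combines the two through the budget rule of Conservative UCB (Wu et al., 2016). Its regret exceeds that of the offline LCB arm by at most a prescribed tolerance. It also obeys UCB-type bounds, with an overhead that shrinks as offline coverage grows.

The difficult part of such a result is to count the rounds in which the budget forces the learner back to the baseline. The established method examines the last such round and bounds the deficit built up by exploration. The deficit is a square-root term plus a linear term in the number of pulls, and this expression is maximized, either arm by arm (Wu et al., 2016) or in aggregate (Yang et al., 2022). That calculation comes on top of the usual UCB analysis, which suggests a question: *does the usual UCB analysis already bound the deficit?*

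It does. Call $d_i=\mu^\star-L_i$ the *certified gap* of arm $i$, where $\mu^\star$ is the optimal mean and $L_i$ is the arm's current lower confidence bound. An arm with $N_i$ offline samples and $m\ge1$ optimistic pulls satisfies
$$(N_i+m)\,d_i^2\le J_0^2,$$
where $J_0^2$ is a logarithmic factor. This is the classical pull-count inequality with $d_i$ in place of the true gap. The budget is computed from lower confidence bounds, so $m\,d_i$ is exactly the quantity that needs bounding.

The contributions are the following.

- I prove the three bandit theorems of Anonymous (2026) using only a sub-Gaussian tail bound and a three-line counting lemma. Table 1 lists the steps that are removed.
- The gap-dependent and gap-independent theorems both follow from one sharper inequality (Theorem 4).
- I show that the gap-dependent theorem, read literally, fails when many arms are optimal, and I repair it (Remark 2).

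| Step | Last-round analysis following Wu et al. (2016) | This paper |
|---|---|---|
| Regret of optimistic pulls | Pull count | Pull count |
| Deficit of one arm | Separate gap and estimation error, split on a sign, maximize a quadratic, merge the cases | The same pull count, at the certified gap |
| Unknown baseline mean | An additional argument | The same pull count, plus one inequality |

Table 1: Comparison of proof steps.

**Organization.** Section 2 fixes the model and Section 3 recalls COPB. Section 4 states the results and relates them to earlier work. Section 5 concludes, and Section 6 contains the complete proofs.

## 2 Problem Setup

### 2.1 Notation

Throughout, $(x)_+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$. Fix a number of arms $K$, a horizon $T\ge1$, and $\alpha,\delta\in(0,1)$. Set
$$\ell=\log\frac{4K(T+1)}{\delta}>2,\qquad J_0=6\sqrt{\ell},\qquad J=c\sqrt{\ell}.$$
Anonymous (2026) takes $c$ to be a sufficiently large universal constant, which enters the bounds but not the algorithm. Here any $c\ge24$ works, so $J\ge4J_0$.

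### 2.2 Offline-to-Online Bandits

Arm $i\in[K]$ has a reward distribution that is 1-sub-Gaussian around its mean $\mu_i\in[0,1]$. All rewards are independent. The learner first receives a fixed number $N_i\ge0$ of samples from each arm, and then plays an arm $I_t$ in each round $t\in[T]$. With $\mu^\star=\max_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$, the pseudo-regret is $R_T=\sum_{t=1}^T\Delta_{I_t}$.

The offline counts enter the bounds through two objects. The first is the water-filling level $\lambda>0$, defined by $\sum_i(\lambda-N_i)_+=T$. The second is the nonincreasing function
$$h_i(x)=\Big(\frac{J_0^2}{x}-N_i\,x\Big)_+,\qquad x>0.$$

## 3 Conservative Optimism with Pessimistic Baseline

This section restates Algorithm 1 of Anonymous (2026) with its prescribed parameters $\epsilon_{\rm off}=(\delta/(4K))^2$ and $\epsilon_{\rm on}=(\delta/(4K(T+1)))^2=e^{-2\ell}$.

Let $n_i(t)$ be the number of offline and online samples of arm $i$ available before round $t$, and let $\widehat\mu_i(t)$ be their average. Define
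$$U_i(t)=\widehat\mu_i(t)+\sqrt{2\ell/n_i(t)},\qquad L_i(t)=\Big(\widehat\mu_i(t)-\sqrt{2\ell/n_i(t)}\Big)_+.$$
The baseline arm $i_0$ maximizes the offline index $\widehat\mu_i(1)-\sqrt{\log(1/\epsilon_{\rm off})/N_i}$. Write
$$\mu_0=\mu_{i_0},\qquad \Delta_0=\mu^\star-\mu_0,\qquad \gamma=\Delta_0+\alpha\mu_0=\mu^\star-(1-\alpha)\mu_0 .$$
As in the original, $\mu_0>0$. (If $\mu_0=0$, Theorem 1 below is trivial and the other bounds are undefined.)

In round $t$, COPB proposes $A_t\in\arg\max_iU_i(t)$ and computes a budget $\xi_t$. If $\xi_t\ge0$, the round is *accepted* and $I_t=A_t$. Otherwise it is a *fallback* round and $I_t=i_0$.

Let $b_t$ be the number of fallback rounds before $t$. Let $\mathcal P_t$ consist of $t$ and the accepted rounds before $t$, so that $t=b_t+|\mathcal P_t|$. The budget is
$$\xi_t=\sum_{s\in\mathcal P_t}L_{A_s}(t)+\big(b_t-(1-\alpha)t\big)\,U_{i_0}(t).\tag{1}$$

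**Remark 1 (Unsampled arms).** *An arm without samples has $U_i=\infty$, $L_i=0$ and offline index $-\infty$. If $N_{i_0}=0$, then $\xi_1=-\infty$ and round 1 is a fallback round. In every other case $U_{i_0}(t)$ is finite.*

## 4 Regret Analysis

With probability at least $1-\delta$, the four bounds below hold simultaneously. Theorems 1–3 are those of Anonymous (2026), with $\lesssim$ improved to $\le$ and with ties treated as in Remark 2.

**Theorem 1 (LCB baseline guarantee).**
$$\boxed{R_T\le(\Delta_0+\alpha\mu_0)T.}$$

**Theorem 2 (Gap-dependent regret).**
$$\boxed{R_T\le\sum_{i:\Delta_i>0}H_i+\frac{\Delta_0}{\alpha\mu_0}\Big(B^\star+\sum_{i:\Delta_i>0}B_i\Big)+\Delta_0,}$$
*where*
$$H_i=\Big(\frac{J^2}{\Delta_i}-N_i\Delta_i\Big)_+,\qquad B^\star=\sum_{i:\Delta_i=0}\gamma\Big(\frac J\gamma-\sqrt{N_i}\Big)_+^2,$$
$$B_i=\begin{cases}(\gamma-\Delta_i)\Big(\dfrac{J}{\gamma-\Delta_i}-\sqrt{N_i}\Big)_+^2+H_i,&0<\Delta_i<\gamma/2,\\[2ex](\Delta_i-\gamma)\Big(\dfrac{J^2}{\Delta_i^2}-N_i\Big)_++2J\Big(\dfrac J{\Delta_i}-\sqrt{N_i}\Big)_++H_i,&\Delta_i\ge\gamma/2.\end{cases}$$

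**Theorem 3 (Gap-independent regret).**
$$\boxed{R_T\le J\sum_{i=1}^K\big(\sqrt\lambda-\sqrt{N_i}\big)_++\frac{\Delta_0}{\alpha\mu_0}\,\gamma\sum_{i=1}^K\Big(\frac J\gamma-\sqrt{N_i}\Big)_+^2+\Delta_0.}$$

Theorems 2 and 3 are term-by-term relaxations of the next bound, which is the one the proof produces.

**Theorem 4 (Unified bound).**
$$\boxed{R_T\le\min\Big\{\sum_{i:\Delta_i>0}h_i(\Delta_i),\ \frac{2J_0T}{\sqrt\lambda}\Big\}+\frac{\Delta_0}{\alpha\mu_0}\sum_{i=1}^Kh_i\big(\max\{\Delta_i,\gamma/2\}\big)+\Delta_0.}$$

**Remark 2 (Several optimal arms).** *The original $B^\star$ has a single term, for one optimal arm $i^\star$. It equals the $B^\star$ above when the optimal arm is unique. With ties, the single-term statement is false for every choice of universal constants, as Section 6.5 shows. Theorems 1 and 3 need no correction.*

**Overall intuition.** A pull is ordinary if the arm's gap is at most twice its confidence width. The classical count bounds the cost of such pulls, whatever the reason they were made. Any other pull is a fallback to a baseline whose mean is already known to within $\Delta_0/2$. At that moment the budget credits each earlier fallback with at least $\alpha\mu_0$, and it charges each optimistic pull of arm $i$ at most $d_i-\gamma/2$. Only arms with certified gap $d_i\ge\gamma/2$ can therefore cause a deficit, and the same count limits the deficit of each to $h_i(d_i)$.

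**Comparison with Anonymous (2026).** Each $B_i$ is at least $H_i$, which diverges as $\Delta_i\to0$. The corresponding term in Theorem 4 never exceeds $2J_0^2/\gamma$. In particular, the middle term of Theorem 4 is at most $2KJ_0^2/(\alpha\mu_0)$. Since $\lambda\ge T/K$, the rate $\widetilde O(\sqrt{KT}+K/(\alpha\mu_0))$ follows. The version of that paper available to me omits its appendix, so I compare proofs with the published analyses below.

**Relation to Wu et al. (2016).** The budget (1) is modeled on their rule for an unknown baseline mean. I borrow their idea of reading the failed budget test at a last fallback round. As I recall their appendix, on which Table 1 is also based, the step of treating the baseline as known once its error is a fraction of $\Delta_0$ is theirs too. The step I have not seen before is the use of the pull count at the certified gap, which replaces their case analysis and maximization.

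**Relation to other analyses.** Yang et al. (2022) simplify conservative analyses to the maximization of one quadratic. Their bounds are gap-independent, and their setup assumes a known baseline value and no offline data. Du et al. (2021) give a short last-round argument for a different rule, based on realized rewards and a known baseline. Sentenac et al. (2025) and Chandak et al. (2026) use offline data, but their budgets compare against a number fixed before the online phase. None of these results gives the arm-by-arm overhead of Theorem 2.

The other ingredients used here are standard. The pull count is due to Auer et al. (2002), and its form with offline samples to Shivaswamy & Joachims (2012). The rate $T/\sqrt\lambda$ appears in Cheung & Lyu (2024). I derive it by the usual split into small and large gaps (Lattimore & Szepesvári, 2020, Chapter 7).

## 5 Conclusion

The two costs of COPB are values of one function. Exploration costs $h_i$ at the true gap, and the budget deficit is at most $h_i$ at the certified gap. The argument never uses how $i_0$ was selected, so it applies to any baseline chosen from the offline data. The reinforcement-learning extension mentioned by Anonymous (2026) is not treated here.

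## 6 Appendix

### 6.1 The Good Event and the Counting Lemma

The average of $n$ independent 1-sub-Gaussian variables deviates from its mean by at least $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/2}$ (Lattimore & Szepesvári, 2020, Corollary 5.5). List the rewards of each arm in advance, offline samples first. Apply the tail bound with $\varepsilon=\sqrt{2\ell/n}$ to the first $n$ rewards of arm $i$, for each positive $n\in\{N_i,\dots,N_i+T-1\}$. By a union bound, outside an event of probability $2KTe^{-\ell}\le\delta$,
$$\mu_i-w_i(t)\le L_i(t)\le\mu_i\le U_i(t)\le\mu_i+w_i(t)\qquad\text{for all }i\in[K],\ t\in[T].\tag{2}$$
Here the width $w_i(t)=\sqrt{8\ell/n_i(t)}\in(0,\infty]$ is nonincreasing in $t$. Sections 6.1–6.4 assume (2) from now on and are deterministic.

If $A_s=i$, then $U_i(s)=\max_jU_j(s)\ge\mu^\star$. Hence
$$\Delta_i\le\mu^\star-L_i(t)\le U_i(s)-L_i(t)\le2w_i(s)\qquad\text{whenever }A_s=i\text{ and }s\le t\le T.\tag{3}$$

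**Lemma 1 (Pull count).** *Let $S\subseteq[T]$, and suppose arm $i$ is played in every round of $S$ except possibly the last. If $0<d\le1$ and $d\le2w_i(s)$ for all $s\in S$, then $|S|\,d\le h_i(d)$.*

*Proof.* Assume $S\neq\emptyset$ and let $s=\max S$. Then $N_i+|S|\le n_i(s)+1$ and $n_i(s)\,d^2\le32\ell$. Therefore $(N_i+|S|)\,d^2\le32\ell+1\le J_0^2$. Divide by $d$ and subtract $N_id$. ∎

### 6.2 Proof of Theorem 1

Let $Z_t=\sum_{s\le t}\mu_{I_s}-(1-\alpha)\mu_0t$, so $Z_0=0$. A fallback round increases $Z$ by $\alpha\mu_0$. In an accepted round $t$, the bounds $0\le L_i(t)\le\mu_i$ and $0<\mu_0/U_{i_0}(t)\le1$ give
$$Z_t=\sum_{s\in\mathcal P_t}\mu_{A_s}+\big(b_t-(1-\alpha)t\big)\mu_0\ \ge\ \frac{\mu_0}{U_{i_0}(t)}\,\xi_t\ \ge\ 0.$$
By induction $Z_T\ge0$, and so $R_T=\gamma T-Z_T\le\gamma T$. ∎

### 6.3 Proof of Theorem 4

Call round $t$ *ordinary* if $\Delta_{I_t}\le2w_{I_t}(t)$, and *forced* otherwise.

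**Ordinary rounds.** By Lemma 1 with $d=\Delta_i$, the ordinary pulls of a suboptimal arm $i$ cost at most $h_i(\Delta_i)$. This gives the first entry of the minimum.

For the second entry, put $x=J_0/\sqrt\lambda$. The ordinary pulls of arms with $\Delta_i>x$ cost at most $\sum_ih_i(x)=x\sum_i(\lambda-N_i)_+=xT$. Those of the other arms cost at most $x$ each, hence at most $xT$ in total.

**Forced rounds.** By (3), accepted rounds are ordinary, so every forced round is a fallback round. If there is none, the proof is complete. Otherwise let $\tau$ be the last forced round. The forced rounds cost at most $\Delta_0(b_\tau+1)$, and it remains to bound $b_\tau$.

Since $\tau$ is forced, $w_{i_0}(\tau)<\Delta_0/2\le\gamma/2$. By (2),
$$(1-\alpha)U_{i_0}(\tau)\le(1-\alpha)\mu_0+\gamma/2=\mu^\star-\gamma/2.$$
Let $S_i=\{s\in\mathcal P_\tau:A_s=i\}$ and $d_i=\mu^\star-L_i(\tau)\in[\Delta_i,1]$. Substituting $\tau=b_\tau+|\mathcal P_\tau|$ in (1) and using $\xi_\tau<0$ gives
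$$\alpha\mu_0b_\tau\le\alpha b_\tau U_{i_0}(\tau)<\sum_{s\in\mathcal P_\tau}\Big((1-\alpha)U_{i_0}(\tau)-L_{A_s}(\tau)\Big)\le\sum_{i=1}^K|S_i|\,(d_i-\gamma/2).$$

Arm $i$ is played in every round of $S_i$ other than $\tau$, and (3) gives $d_i\le2w_i(s)$ for all $s\in S_i$. So Lemma 1 applies with $d=d_i$ whenever $d_i>0$. Dropping the nonpositive terms and using that $h_i$ is nonincreasing,
$$\alpha\mu_0b_\tau\le\sum_{i:\,d_i\ge\gamma/2}|S_i|\,d_i\le\sum_{i:\,d_i\ge\gamma/2}h_i(d_i)\le\sum_{i=1}^Kh_i\big(\max\{\Delta_i,\gamma/2\}\big).\qquad∎$$

### 6.4 Proofs of Theorems 2 and 3

It remains to relax Theorem 4 into the original notation. Two inequalities suffice:
$$(a^2-N_i)_+\le2a\big(a-\sqrt{N_i}\big)_+\quad\text{for }a>0,\tag{4}$$
$$h_i(\gamma/2)\le\gamma\big(J/\gamma-\sqrt{N_i}\big)_+^2.\tag{5}$$
Inequality (4) follows by factoring a difference of squares. In (5), the left side is at most $2J_0^2/\gamma$, and it vanishes unless $\sqrt{N_i}<2J_0/\gamma\le J/(2\gamma)$. In that case the right side is at least $J^2/(4\gamma)\ge4J_0^2/\gamma$.

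*Proof of Theorem 3.* Summing (4) over $i$ with $a=\sqrt\lambda$ gives $2J_0T/\sqrt\lambda\le J\sum_i(\sqrt\lambda-\sqrt{N_i})_+$. Each overhead term in Theorem 4 is at most $h_i(\gamma/2)$, so (5) finishes the proof. ∎

*Proof of Theorem 2.* By (5), the overhead terms of the optimal arms sum to at most $B^\star$. For a suboptimal arm,
$$h_i(\max\{\Delta_i,\gamma/2\})\le h_i(\Delta_i)\le H_i,$$
so it suffices to check that $H_i\le B_i$. This is clear if $\Delta_i<\gamma/2$. If $\Delta_i\ge\gamma/2$, the first term of $B_i$ equals $(1-\gamma/\Delta_i)H_i\ge-H_i$. The second term is at least $H_i$, by (4) with $a=J/\Delta_i$. The third term is $H_i$. ∎

### 6.5 The Counterexample of Remark 2

Let arm 1 always pay $1/2$, with $N_1=1$. Let arms $2,\dots,K$ always pay $1$, with no offline samples. Take $\alpha=1/2$ and $T=K-1$. Then $i_0=1$, $\Delta_0=1/2$ and $\gamma=3/4$.

Before each round some arm is still unsampled, so every proposal is an unsampled arm. Each proposed arm therefore has at most one sample throughout, and its lower confidence bound is $0$ because $\sqrt{2\ell}>1$. Thus $\xi_t=(b_t-t/2)\,U_1(t)$, and round $t$ is accepted only if $b_t\ge t/2$.

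Applying this to the last accepted round, if there is one, shows that at least half of all rounds are fallback rounds. Hence $R_T\ge(K-1)/4$ with probability one. With a single term in $B^\star$, however, the right side of Theorem 2 is $O(J^2)=O(\log(K/\delta))$. For fixed $\delta$ and large $K$, the single-term statement fails. ∎
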